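# The Gradient Cost of the He–Yuan Inexact Criterion for Convex Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract** The accelerated inexact proximal point algorithm of He and Yuan steps from $y$ along the gradient at an auxiliary point $z$, which must pass a relative error test. We determine how many gradient evaluations this test costs. Let $\lambda$ be the proximal parameter, $L$ the Lipschitz constant of the gradient, and $\kappa=\lambda L$. In high dimension, the worst-case cost of one step is $\frac12\sqrt\kappa\ln\kappa+O(\sqrt\kappa)$ as $\kappa\to\infty$. The lower bound holds for randomized methods, and even if the step is only required not to increase the objective. For unconstrained quadratics, $O(\sqrt\kappa)$ evaluations suffice. The logarithm cannot be amortized: for constant $\lambda$ with $\kappa$ and $R^2/(\lambda\varepsilon)$ large, the best deterministic implementation needs $\Theta(R\sqrt{L/\varepsilon}\,\ln\kappa)$ evaluations in high dimension to reach accuracy $\varepsilon$ from distance $R$. It disappears if the step may use an average of gradients.

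**Keywords** Convex minimization · Proximal point algorithm · Inexact criterion · Oracle complexity · Lower bound

## 1 Introduction

An inexact proximal point algorithm (PPA) is specified by the test that its approximate subproblem solutions must pass. Summable errors were used in [1, 2], and relative errors in [3, 4]. He and Yuan [5] gave a test that needs only two gradients and is compatible with the usual Nesterov extrapolation. They bounded the number of outer iterations. In this paper, we ask how much work is needed to pass their test, and we answer the question up to a lower-order term.

Sect. 2 recalls the criterion and the related work. Sect. 3 builds the function behind our lower bounds. The cost of one step is determined in Sect. 4, and the cost of a complete run in Sect. 5. In Sect. 6, we show that averaging removes the logarithmic loss. Sect. 7 concludes.

## 2 Motivation

Consider the problem

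$$\min\{f(x)\mid x\in\Omega\},\tag{1}$$

where $\Omega\subseteq\mathbb R^n$ is closed and convex, $f$ is convex on $\mathbb R^n$ with an $L$-Lipschitz gradient, and a solution $x^*$ exists. Given $y$ and $\lambda>0$, the step of [5] chooses a point $z$ and sets

$$x=P_\Omega[y-\lambda\nabla f(z)].\tag{2}$$

We call $z$ *acceptable*, and $x$ an *acceptance vector*, if

$$(z-x)^T(\nabla f(z)-\nabla f(x))\le\frac1{2\lambda}\|y-x\|^2.\tag{3}$$

By [5, Lemma 4.1], an acceptance vector satisfies

$$2\lambda\,(f(u)-f(x))\ge\|y-x\|^2+2(u-y)^T(y-x),\quad\forall u\in\Omega.\tag{4}$$

With constant $\lambda$, both algorithms of [5] have the form

$$y^1=x^1,\qquad x^{k+1}=P_\Omega[y^k-\lambda\nabla f(z^{k+1})],\qquad y^{k+1}=x^{k+1}+\beta_k(x^{k+1}-x^k),\tag{5}$$

where $z^{k+1}$ is acceptable at $y^k$ and $\beta_k\in[0,1]$. The basic algorithm takes $\beta_k=0$. The accelerated one takes the weights of [6], and [5, Theorem 5.1] gives

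$$f(x^k)-f(x^*)\le\frac{2\|x^1-x^*\|^2}{\lambda k^2},\quad k\ge2.\tag{6}$$

The proof of (6) uses only (4) and the feasibility of $x^2,x^3,\dots$.

Put $\kappa=\lambda L$. If $\kappa\le1/2$, then $z=y$ is acceptable. For large $\kappa$, inequality (3) holds once $\|z-x\|\le\|y-x\|/\sqrt{2\kappa}$; compare [5, Remark 3.3]. An accelerated method reaches this accuracy in $O(\sqrt\kappa\ln\kappa)$ steps. However, (3) charges the error $z-x$ only according to the curvature along it, so it can be far weaker than this sufficient condition. One may therefore hope to pass it in $O(\sqrt\kappa)$ steps.

Earlier work supports this hope. The logarithm in the Catalyst scheme [7] was removed in [8] by a relaxed error condition. A relative bound on the gradient of the unconstrained subproblem can be met in $O(\sqrt\kappa)$ steps [9]. Accelerated gradient steps also supply the certificates of the framework of [4] without logarithmic loss [10]. On the other side, the exact lower bound of [11] concerns the distance to the proximal point, and (3) does not force this distance to be small. We know of no earlier lower bound for (3).

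We use the standard model [12]. A method knows $L$, $\lambda$ and $\Omega$, and projections are free. Each oracle call returns $f$ and $\nabla f$ at a point of $\mathbb R^n$. To form (2), the method must have queried $z$. We do not charge for verifying (3).

We show that the hope is justified for unconstrained quadratics (Theorem 4.3) and false in general (Theorems 4.1 and 5.1). Thus quadratics, which give the worst-case order for Euclidean smooth convex minimization, are easier for this task by an unbounded factor.

## 3 A Function Whose Gradients Overshoot

Fix $s\in(0,1/4]$ and an integer $m\ge1$. For $1\le i\le m$, let

$$\sigma_i=\frac1{1+s(m-i)},\quad c_i=\frac{1+\sigma_i}{s},\quad\pi_i=\prod_{j\le i}\Big(1-\frac1{c_j}\Big),\quad\rho_i=\prod_{j\le i}(1-s^2c_j).$$

All factors lie in $(0,1)$. Set $\pi_0=\rho_0=c_{m+1}=1$. Let $e_i$ be the coordinate vectors of $\mathbb R^{m+1}$, and for $1\le i\le m+1$ define

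$$b_i=\sqrt{\pi_{i-1}\rho_{i-1}/c_i},\qquad a_i=\sum_{j<i}b_je_j+c_ib_ie_i,\qquad\phi_i(w)=a_i^T(b-w).$$

Finally, put

$$B=\{w\mid |w_i|\le b_i\ \text{for all } i\},\qquad h_j=\max_{i\le j}\phi_i,\qquad h=h_{m+1}.$$

Note that $h_j$ depends only on $w_1,\dots,w_j$.

**Lemma 3.1** *We have $\|b\|\le1$, $h(0)=1$ and $h(b)=0$. On $B$, we have $|a_i^Tw|\le1$ and $0\le\phi_i(w)\le2$. Moreover, for $i\le m$ and all $w$,*

$$\phi_i(w)-\phi_{i+1}(w)=(c_i-1)b_i(s^2c_ib_i-w_i)+c_{i+1}b_{i+1}w_{i+1}.\tag{7}$$

*Proof* Since $b_i^2\le\pi_{i-1}-\pi_i$ for $i\le m$ and $b_{m+1}^2\le\pi_m$, we have $\|b\|\le1$. The definitions give

$$\phi_i(w)-\phi_{i+1}(w)=(c_i-1)b_i(b_i-w_i)-c_{i+1}b_{i+1}(b_{i+1}-w_{i+1})$$

and

$$c_{i+1}b_{i+1}^2=(c_i-1)(1-s^2c_i)b_i^2.\tag{8}$$

These imply (7). At $w=0$, (7) yields $a_i^Tb=\phi_i(0)\le\phi_1(0)=1$. The remaining claims follow because $a_i$ has nonnegative entries. □

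Let $N_B(w)$ denote the normal cone of $B$ at $w$. The next lemma is the source of the logarithm. As long as the last piece $\phi_{m+1}$ is not used, the negative subgradients of $h$ on $B$ lie well outside $B$, whatever normal vector is added.

**Lemma 3.2** *Let $w\in B$ with $w_{m+1}<b_{m+1}$, and let $\nu\in N_B(w)$. Let $\bar a=\sum_{i\le m}\alpha_ia_i$ be a convex combination in which $\alpha_i>0$ only if $\phi_i(w)=h(w)$. Then*

$$\operatorname{dist}(\bar a-\nu,B)\ge\tfrac14(1-s)^m.\tag{9}$$

*Proof* If $i\le m$ and $w_i=b_i$, then

$$\phi_i(w)=\sum_{j<i}b_j(b_j-w_j)<\sum_{j\le m+1}b_j(b_j-w_j)=\phi_{m+1}(w).$$

Hence $\alpha_i>0$ implies $w_i<b_i$, and so $\nu_i\le0$.

Put $d_i=\sum_{j\le i}\alpha_j$, and let $r_i$ be the positive part of $(\bar a-\nu-b)_i$. The $i$th coordinate of $\bar a-b$ is $b_i(c_i\alpha_i-d_i)$. Therefore

$$r_i\ge b_i(c_i\alpha_i-d_i),\quad i\le m.$$

Indeed, $\nu_i\le0$ if $\alpha_i>0$, and the right-hand side is nonpositive if $\alpha_i=0$. It follows that

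$$\pi_id_i-\pi_{i-1}d_{i-1}=\frac{\pi_{i-1}}{c_i}(c_i\alpha_i-d_i)\le\frac{\pi_{i-1}}{c_ib_i}\,r_i.$$

Sum over $i\le m$, using $d_0=0$ and $d_m=1$. The Cauchy–Schwarz inequality gives $\pi_m^2\le\|r\|^2\sum_{i\le m}\pi_{i-1}/(c_i\rho_{i-1})$. Multiplying by $\rho_m/\pi_m$, we obtain

$$\pi_m\rho_m\le\operatorname{dist}(\bar a-\nu,B)^2\sum_{i=1}^m\frac1{c_i}\prod_{j=i}^m\frac{1-s^2c_j}{1-1/c_j}.\tag{10}$$

We first bound the sum. The $j$th quotient is at most $1-(s^2c_j-1/c_j)\le\exp(-\frac32s\sigma_j)$. Also, $\sum_{j=i}^ms\sigma_j\ge\ln(1+s(m-i+1))$. Since $1/c_i\le s$, the sum in (10) is at most

$$\sum_{j\ge1}s(1+sj)^{-3/2}\le2.$$

For the left-hand side of (10), write

$$(1-1/c_i)(1-s^2c_i)=(1-s)^2(1-\omega_i),\qquad\omega_i=\frac{s\sigma_i^2}{(1-s)^2(1+\sigma_i)}\le\frac29.$$

We have

$$\sum_i\omega_i\le\frac{16}9\sum_{j\ge0}\frac s{(1+sj)(2+sj)}\le\frac{16}9\Big(\frac18+\ln2\Big)<1.46.$$

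Since $1-\omega\ge e^{-9\omega/7}$ on $[0,2/9]$, we get $\pi_m\rho_m\ge\frac18(1-s)^{2m}$. Now (9) follows from (10). □

**Remark 3.1** Recurrence (8) is the equality case of the chain condition of Drori and Taylor [11, Theorem 4], after a change of variables. The box $B$ and the estimate (9) are the new ingredients. With constant $c_i=1/s$, the sum in (10) would equal $sm$, which would cost a term $\sqrt\kappa\ln\ln\kappa$ in Theorem 4.1. The numbers $\sigma_i$ prevent this loss.

As in [13], we obtain smooth functions by regularizing maxima of affine functions. For a proper closed convex $H$, its *envelope* is

$$f(z)=\min_v\Big\{H(v)+\frac\kappa2\|z-v\|^2\Big\}.\tag{11}$$

It is convex, satisfies $f\le H$, and has the same minimizers and minimum as $H$. Its gradient is $\kappa$-Lipschitz, and $\nabla f(z)=\kappa(z-v)\in\partial H(v)$ at the minimizer $v$ in (11).

We shall use the following *truncation principle*. Suppose that $\hat H\le H$, and that the minimizer $v$ in (11) for $\hat H$ satisfies $\hat H(v)=H(v)$. Then $v$ is also the minimizer for $H$, so the two envelopes have the same value and gradient at $z$.

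## 4 The Cost of One Acceptance Vector

In the proofs of this section, we replace $f$ by $\lambda f(y+\cdot)$ and $\Omega$ by $\Omega-y$. Thus $y=0$, $\lambda=1$ and $L=\kappa$.

For $\Omega=\mathbb R^n$, taking $u=y$ in (4) shows that an acceptance vector satisfies $f(x)\le f(y)$. We prove the lower bound for this weaker requirement. The use of a random rotation is standard; see [14].

**Theorem 4.1** *Let $\Omega=\mathbb R^n$, $\kappa>64$ and $\gamma\in(0,1)$, and let $m$ be an integer with*

$$1\le m\le\frac{\sqrt\kappa-1}2\ln\frac\kappa{64}.$$

*Let $n$ be sufficiently large in terms of $\kappa$ and $\gamma$. For every randomized method there is an instance of (1) on which, with probability at least $1-\gamma$, each of the first $m$ query points $z$ satisfies*

$$f(y-\lambda\nabla f(z))>f(y).$$

*In particular, none of these points is then acceptable.*

*Proof* Use Sect. 3 with $s=1/\sqrt\kappa$, and put $\eta=1/(64\kappa)$. Let $U=[u_1,\dots,u_{m+1}]$ be a uniformly random orthonormal frame in $\mathbb R^n$. For $1\le j\le m+1$, define

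$$H_j(v)=h_j(U^Tv)+\frac\eta2\|v\|^2\quad\text{if }\|v\|\le1/\eta\text{ and }|u_i^Tv|\le b_i\text{ for }i\le j,$$

and $H_j(v)=+\infty$ otherwise. Let $f_j$ be the envelope of $H_j$, and put $H=H_{m+1}$ and $f=f_{m+1}$. Then $H_j\le H$, and $f_j$ depends only on $u_1,\dots,u_j$. By Fubini's theorem, it suffices to prove the claim for deterministic methods and random $U$.

By (7), we can fix $\delta\in(0,\min_ib_i)$ so small that, for every $i\le m$,

$$w_i\le\frac{c_ib_i}{\kappa+\eta}+\delta\ \text{ and }\ w_{i+1}\ge-\delta\quad\Longrightarrow\quad\phi_i(w)\ge\phi_{i+1}(w).\tag{12}$$

Run the method while answering its $j$th query $z^j$ with $f_j$. Let $P_j$ be the projection onto the orthogonal complement of $u_1,\dots,u_j$. Given $u_1,\dots,u_{j-1}$, the point $z^j$ is fixed, and for $i\ge j$ the mean of $(u_i^Tz^j)^2$ is $\|P_{j-1}z^j\|^2/(n-j+1)$. Also, $\|P_jz^j\|^2=\|P_{j-1}z^j\|^2-(u_j^Tz^j)^2$. By Markov's inequality, for large $n$ the event

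$$|u_i^Tz^j|\le\delta\eta\|P_jz^j\|,\qquad1\le j\le m,\quad j\le i\le m+1,\tag{13}$$

has probability at least $1-\gamma$. Assume that it occurs.

Fix $j\le m$ and write $z=z^j$. Let $v$ be the minimizer in (11) for $H_j$, and put $w=U^Tv$. The optimality condition reads

$$-\nabla f_j(z)=\kappa(v-z)=U(\bar a-\nu)-\tau v.\tag{14}$$

Here $\bar a$ is a convex combination of those $a_i$, $i\le j$, with $\phi_i(w)=h_j(w)$. The vector $\nu$ is a normal vector for the first $j$ box constraints. Finally, $\tau\ge\eta$, with equality unless $\|v\|=1/\eta$.

From (14), $P_jv=\kappa P_jz/(\kappa+\tau)$. Hence (13) gives $\kappa|u_i^Tz|/(\kappa+\tau)\le\delta\eta\|P_jv\|\le\delta$ for $i\ge j$. Taking coordinates in (14), we find

$$|w_i|\le\delta\quad(i>j),\qquad w_j\le\frac{c_jb_j}{\kappa+\eta}+\delta.$$

For the second inequality, note that $\nu_j<0$ forces $w_j=-b_j$. Thus $w\in B$, and $h(w)=h_j(w)$ by (12). By the truncation principle, $f_j$ and $f$ have the same value and gradient at $z$. So the simulated run is the true run on $f$. Moreover, Lemma 3.2 applies to $w$, $\bar a$ and $\nu$.

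Let $x=-\nabla f(z)$, and suppose that $f(x)\le f(0)$. We have $f(0)\le H(0)=1$, and $h\ge0$ on $B$. Therefore the minimizer $v'$ in (11) at $x$ satisfies

$$U^Tv'\in B,\qquad\kappa\|x-v'\|^2+\eta\|v'\|^2\le2.$$

Consequently, $\operatorname{dist}(U^Tx,B)\le\sqrt2\,s$ and $\|x\|\le2/\sqrt\eta$.

If $\tau>\eta$, then $\|P_{m+1}v\|\ge1/\eta-\|w\|\ge1/(2\eta)$, while $P_{m+1}x=-\tau P_{m+1}v$. So in either case $\tau\le4\sqrt\eta=s/2$. Since $\bar a-\nu=U^Tx+\tau w$ and $\|w\|\le1$, Lemma 3.2 yields

$$\tfrac14(1-s)^m\le(\sqrt2+\tfrac12)s<2s.$$

But the bound on $m$ gives $(1-s)^m\ge\exp(-m/(\sqrt\kappa-1))\ge8s$, a contradiction. □

**Remark 4.1** Theorem 4.1 applies to every test that guarantees descent for the step (2). This includes (3) with $1/(2\lambda)$ replaced by $1/\lambda$, and inequality (4) itself.

For the matching upper bound, we need the method ITEM [15, Theorem 3] and its extension Prox-ITEM to constrained problems [16, Theorem 2.1]. Let $\Phi$ be $\mu$-strongly convex with a $\Lambda$-Lipschitz gradient, let $q=\mu/\Lambda<1$, and let $p$ minimize $\Phi$ over $\Omega$. From any point $u$, Prox-ITEM uses $k$ gradients and $k$ projections to produce $u'$ with $\|u'-p\|^2\le\|u-p\|^2/(1+qA_k)$, where

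$$A_0=0,\qquad\sqrt{A_{k+1}}=\frac{\sqrt{1+A_k}+\sqrt{1+qA_k}}{1-q}.$$

Write $\sqrt{qA_k}=\sinh\theta_k$. The recursion gives

$$\sinh\theta_{k+1}\ge\frac{\sinh\theta_k+\sqrt q\cosh\theta_k}{\sqrt{1-q}}=\sinh(\theta_k+\operatorname{artanh}\sqrt q).$$

Hence $\theta_k\ge k\sqrt q$, and

$$\|u'-p\|\le2e^{-k\sqrt q}\|u-p\|.\tag{15}$$

To turn a small distance into a small residual without a second logarithm, we use the accumulative regularization of [17, 18].

> **Algorithm 1: Finding an acceptable point** (normalized to $y=0$, $\lambda=1$)
>
> **Step 0.** Set $\Phi_0=f+\frac12\|\cdot\|^2$ and $J=\lceil\log_2\kappa\rceil$. Obtain $u^0$ by $\lceil\sqrt{1+\kappa}\,\ln(46\sqrt\kappa)\rceil$ steps of Prox-ITEM on $\Phi_0$ from $0$.
>
> **Step $j$** ($1\le j\le J$). Set $\Phi_j=\Phi_{j-1}+2^{j-2}\|\cdot-u^{j-1}\|^2$. Obtain $u^j$ by $\lceil\sqrt{1+2^{-j}\kappa}\,\ln8\rceil$ steps of Prox-ITEM on $\Phi_j$ from $u^{j-1}$.
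>
> **Output.** Query $z=P_\Omega[u^J-2^{-J-1}\nabla\Phi_J(u^J)]$.

**Theorem 4.2** *For $\kappa\ge1$ and every instance of (1), Algorithm 1 finds an acceptable point with $\frac12\sqrt\kappa\ln\kappa+O(\sqrt\kappa)$ oracle calls. The implied constant is absolute.*

*Proof* The count follows by summing the step numbers. The function $\Phi_j$ is $2^j$-strongly convex, and its gradient is $(\kappa+2^j)$-Lipschitz. Let $p^j$ be its minimizer over $\Omega$, and put $\delta=\|p^0\|/(23\sqrt\kappa)$.

Comparing the values of $\Phi_j$ at $p^j$ and $p^{j-1}$ gives $\|p^j-u^{j-1}\|\le\|p^{j-1}-u^{j-1}\|$. By (15) and induction,

$$\|u^j-p^j\|\le4^{-j}\delta,\qquad\|u^{j+1}-u^j\|\le\tfrac54\,4^{-j}\delta.$$

The map $G=I-2^{-J-1}\nabla\Phi_J$ is nonexpansive, and $P_\Omega G$ fixes $p^J$. Hence $\|z-u^J\|\le2\cdot4^{-J}\delta$. Backward induction then gives $\|z-u^j\|\le2\cdot4^{-j}\delta$ for all $j$.

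Since $G(u^J)-z\in N_\Omega(z)$, the vector

$$\xi=2^{J+1}\big(G(u^J)-G(z)\big)-\sum_{j=0}^{J-1}2^j(z-u^j)$$

belongs to $\nabla f(z)+z+N_\Omega(z)$, and $\|\xi\|\le4\delta+4\delta$. Thus $z=P_\Omega[\xi-\nabla f(z)]$, and $x=P_\Omega[-\nabla f(z)]$ satisfies $\|z-x\|\le8\delta$. Since $\|z-p^0\|\le3\delta$, we get $\|x\|\ge\|p^0\|-11\delta\ge12\sqrt\kappa\,\delta$. The left-hand side of (3) is therefore at most $64\kappa\delta^2\le\frac12\|x\|^2$. □

Theorems 4.1 and 4.2 show that the cost of one step is $\frac12\sqrt\kappa\ln\kappa+O(\sqrt\kappa)$. For quadratics, a Jackson kernel moves the error into directions of low curvature, and the logarithm disappears.

**Theorem 4.3** *If $\Omega=\mathbb R^n$ and $f$ is a convex quadratic, an acceptable point can be found with $2\lceil\sqrt{1+\kappa}\rceil-1$ oracle calls.*

*Proof* Write $\nabla f(z)=Az+g$ with $0\preceq A\preceq\kappa I$, and put $N=\lceil\sqrt{1+\kappa}\rceil$. Define

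$$r(t)=\Big(\frac{\sin N\theta}{N\sin\theta}\Big)^4,\qquad\text{where }\ \sin^2\theta=\frac{1+t}{1+\kappa}.$$

This is a polynomial of degree $2N-2$ in $t$. It satisfies $r(-1)=1$, and $0\le r(t)\le(1+t)^{-2}$ on $[0,\kappa]$.

Let $Q(t)=(1-r(t))/(1+t)$ and $z=-Q(A)g$. Computing $z$ and $\nabla f(z)$ takes $1+(2N-3)+1$ calls. For $x=-\nabla f(z)$, we have

$$z-x=r(A)g,\qquad x=-(I+A)^{-1}(I+Ar(A))g.$$

On $[0,\kappa]$,

$$t\,r(t)^2\le\frac1{4(1+t)^2}\le\frac14\Big(\frac{1+t\,r(t)}{1+t}\Big)^2.$$

Hence $(z-x)^TA(z-x)\le\frac14\|x\|^2$, which implies (3). □

## 5 The Cost of a Complete Run

Theorem 4.1 does not exclude that the logarithm is paid only once, because later steps can reuse earlier information. We now rule this out. By an *implementation* of (5), we mean a deterministic method that chooses weights $\beta_k\in[0,1]$ and selects acceptable points $z^{k+1}$ among its query points. It may query anywhere, remember everything, and select the same point repeatedly.

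The idea is to place many copies of $h$ along a path that the iterates must follow. Let $\kappa\ge10^4$, let $M\ge2$ be an integer, and use Sect. 3 with

$$s=\sqrt{32/\kappa},\qquad m=\big\lfloor(1/s-1)\ln(\sqrt\kappa/31)\big\rfloor.\tag{16}$$

Then $m\ge1$ and $(1-s)^m\ge31/\sqrt\kappa$. Put $\Delta=6400M$, $T=M\Delta$, and

$$\psi(t)=\frac{(T-t)^2}{2T},\qquad\ell_l(t)=\psi(t)-3200\,(t/\Delta-l)^2,\quad0\le l\le M.$$

Thus $\ell_l$ is the tangent to $\psi$ at $l\Delta$. Its slope lies in $[-1,0]$, and $\ell_M=0$.

Our variables are $t\in\mathbb R$ and $w=(w^0,\dots,w^M)$, with blocks $w^l\in\mathbb R^{m+1}$. Subscripts $t$ and $w$ denote the corresponding parts of a vector. Define

$$W=\{w\in B^{M+1}\mid\|w\|\le8\},\qquad H(t,w)=\max_l\{\ell_l(t)+32h(w^l)\}\quad(w\in W),$$

and $H=+\infty$ elsewhere. Let $f$ be the envelope of $H$.

We have $H\ge0$, and $H$ vanishes when $t=T$, $w^M=b$ and the other blocks are zero. So $\min f=0$, and $f$ has a minimizer of norm at most $2T$. Since $H\ge\ell_l$ for all $l$,

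$$f(t,w)\ge\max_l\ell_l(t)-\frac1{2\kappa}\ge\psi(t)-801,\quad t\in[0,T].\tag{17}$$

Given integers $j_0,\dots,j_M\in[0,m+1]$, we say that a vector has *depth at most* $(j_l)$ if, in each block $l$, its coordinates beyond the first $j_l$ vanish.

**Lemma 5.1** *Let $z$ have depth at most $(j_l)$, and let $g=\nabla f(z)$. There are $w\in W$, $\tau\ge0$ and convex weights $\theta_l$, supported on at most two consecutive indices, with the following properties.*

(i) *The depth of $g$ is at most $j_l+1$ in every block, and at most $j_l$ in blocks with $\theta_l=0$.*

(ii) *$g_t=\psi'(\bar t)$ with $\bar t=\Delta\sum_ll\theta_l$, and $\tau\le\|g\|/8+1/2$.*

(iii) *If $\theta_l>0$ and $j_l<m$, then*

$$\operatorname{dist}\Big(\frac{\tau w^l-g^l}{32\theta_l},B\Big)\ge\frac{7.75}{\sqrt\kappa}.$$

*Proof* Form $\hat H\le H$ by replacing $h$ with $h_{j_l+1}$ in each block with $j_l<m$. Let $(t,w)$ be the minimizer in (11) for $\hat H$, and put $\hat g=\kappa(z-(t,w))$.

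If $l'\ge l+2$, then $\ell_{l+1}(t)\ge\min\{\ell_l(t),\ell_{l'}(t)\}+3200$. The terms involving $w$ lie in $[0,64]$. Hence at most two indices attain the maximum in $\hat H$, and they are consecutive. The optimality conditions are

$$\hat g_t=\sum_l\theta_l\psi'(l\Delta),\qquad\hat g^l=-32\theta_l\bar a^l+\nu^l+\tau w^l.\tag{18}$$

Here $\bar a^l$ is a convex combination of the $a_i$ that are active in block $l$, $\nu^l\in N_B(w^l)$, and $\tau>0$ only if $\|w\|=8$.

For $i>j_l$, (18) becomes $(\kappa+\tau)w^l_i+\nu^l_i=32\theta_l\bar a^l_i$. Since $\nu^l_iw^l_i\ge0$, we get $w_i^l=0$ if $i>j_l+1$ or $\theta_l=0$. We also get $w^l_i\le s^2c_ib_i$ for $i=j_l+1$. By (7), the omitted pieces do not increase the maximum in any block. The truncation principle gives $\hat g=g$, and (i) follows.

The formula for $g_t$ holds because $\psi'$ is affine. If $\tau>0$, multiply (18) by $w^l$, sum over $l$, and use Lemma 3.1. This gives $8\|g\|\ge64\tau-32$, which proves (ii). Finally, (iii) is Lemma 3.2 applied to $w^l$, $\bar a^l$ and $\nu^l/(32\theta_l)$. □

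**Lemma 5.2** *Run (5) on $f$ without constraints, with $\lambda=1$, $x^1=0$ and $\beta_k\in[0,1]$. Suppose that $z^2,\dots,z^K$ are acceptable and have depth at most $(j_l)$. If $f(x^K)\le T/16$, then $\sum_lj_l\ge Mm/8$.*

*Proof* For a step $k<K$, write $x=x^{k+1}$, $y=y^k$ and $g=y-x=\nabla f(z^{k+1})$. Then (4) reads

$$f(u)-f(x)\ge g^T(u-y)+\tfrac12\|g\|^2=g^T(u-x)-\tfrac12\|g\|^2.\tag{19}$$

*The steps are bounded.* We claim that, at every step,

$$\|g\|\le56,\qquad\operatorname{dist}(x_w,W)\le30/\sqrt\kappa.\tag{20}$$

By induction, the $w$-parts of the earlier iterates have norm at most $9$, so $\|y_w\|\le27$. Let $(t',w')$ be the minimizer in (11) at $x$, and let $e$ be its distance from $x$. Take $u=(t',0)$. Then

$$f(u)\le H(t',0)\le H(t',w')+32=f(x)-\tfrac\kappa2e^2+32.$$

Since $|g_t|\le1$, we also have $g^T(u-y)\ge-e-1-27\|g\|$. Substituting both estimates in (19) and using $2e\le e^2+1$, we obtain

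$$(\kappa-1)e^2+(\|g\|-27)^2\le796.$$

This proves (20).

*Every step uses a deep block.* Apply Lemma 5.1 to $z^{k+1}$, and choose $l$ with $\theta_l\ge1/2$. By (ii) and (20), $\tau\le7.5$. By (5) and (20), the $l$th block of $x-y$ lies within $120/\sqrt\kappa$ of $4B$. So $\tau w^l-g^l$ lies within the same distance of $(\tau+4)B\subseteq32\theta_lB$. The distance in (iii) is thus at most $7.5/\sqrt\kappa$. Hence $j_l\ge m$.

*This block is close to the iterate.* Suppose that $x_t\in[0,T]$. Take $u=(\bar t,0)$ in (19), and use $f(u)\le\psi(\bar t)+32$, (17) and (20). We find

$$\frac{(x_t-\bar t)^2}{2T}=\psi(x_t)-\psi(\bar t)-g_t(x_t-\bar t)\le833+9\cdot56+\frac{56^2}2<3200=\frac{\Delta^2}{2T}.$$

Since $|\bar t-l\Delta|\le\Delta/2$, it follows that $|x_t-l\Delta|\le3\Delta/2$.

*The iterates cannot jump over the blocks.* Let $t_k$ be the $t$-coordinate of $x^k$. Put $\delta_k=t_{k+1}-t_k$ and $\delta_0=0$. From $g_t\in[-1,0]$ and $\beta_k\in[0,1]$, we get $0\le\delta_k\le\delta_{k-1}+1$. Hence $\delta_k^2\le\delta_{k-1}^2+2\delta_k$, and summation gives $\delta_k^2\le2t_{k+1}$. Therefore $t_k\le T/2$ implies $\delta_k\le\sqrt T+1\le\Delta/2$.

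By (17) and $T\ge25600$, the assumption $f(x^K)\le T/16$ forces $t_K\ge T/2$. So each point of $(0,T/2]$ lies within $\Delta/2$ of some $t_{k+1}\in[0,T]$. It then lies within $2\Delta$ of some $l\Delta$ with $j_l\ge m$. There must be at least $T/(8\Delta)=M/8$ such indices $l$. □

**Theorem 5.1** *Let $\Omega=\mathbb R^n$, $\kappa=\lambda L\ge10^4$ and $R\ge1280\sqrt{\lambda\varepsilon}$, and let $n$ be sufficiently large in terms of these parameters. For every implementation of (5), there is an instance of (1) with $\|x^1-x^*\|\le R$ on which at least*

$$c\,R\sqrt{L/\varepsilon}\;\ln(\lambda L)\tag{21}$$

*oracle calls are needed to produce an iterate with $f(x^K)-f(x^*)\le\varepsilon$. Here $c>0$ is an absolute constant. For the accelerated algorithm of [5], this order is attained.*

*Proof* Take $M=\lfloor R/(640\sqrt{\lambda\varepsilon})\rfloor\ge2$. After a translation, $x^1=0$. Replace the objective by $\lambda\rho^{-2}f(\rho\,\cdot)$, where $\rho=R/(2T)$. This reduces the problem to $\lambda=1$, $L=\kappa$, $R=2T$ and $\varepsilon\le T/16$.

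Let $f$ be the function constructed above, and let $N$ be the largest integer below $Mm/16$. Assume that $n\ge N+1+(M+1)(m+1)$. We answer the first $N$ queries with $f(U^T\cdot)$, choosing the orthonormal columns of $U$ by the resisting oracle technique [12].

Fix the column for $t$ first, and start with all counters $j_l=0$. At any time, the first $j_l$ columns of block $l$ have been fixed. Every further column will be chosen orthogonal to the earlier columns and to all queries made before it is fixed. So, at a query $z$, the vector $U^Tz$ is already determined and has depth at most $(j_l)$. By Lemma 5.1(i), we can answer after raising at most two counters by one and fixing the corresponding columns. After $N$ queries, complete $U$ by the same rule.

At this point $\sum_lj_l\le2N<Mm/8$, and $U^Tz$ has depth at most $(j_l)$ for every query $z$. All $x^k$ and $y^k$ lie in the range of $U$. Hence $U^T$ maps any run based on these queries to a run as in Lemma 5.2. By that lemma, the run contains no $\varepsilon$-optimal iterate. So at least $Mm/16$ calls are needed. By (16), this is at least (21) for a suitable $c$.

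For the upper bound, combine (6) with Theorem 4.2. □

## 6 An Averaged Inexact Step

The loss in (21) comes from requiring a single gradient in (2). We show that inequality (4) itself is cheap. The inner iteration below is a standard accelerated scheme with one projection per step [19]. Such schemes are known to give relative error certificates that involve two different points [10]. Here the parameters are chosen so that one point satisfies (4) with the prescribed $\lambda$.

Let $N=\lceil7\sqrt\kappa\rceil$. For $\gamma>0$, put

$$\omega_j=\gamma j,\qquad S_j=\sum_{i\le j}\omega_i,\qquad\mu=\frac4{S_N},\qquad\lambda_j=\frac{S_j}{1+\mu S_j}.$$

The mean $S_N^{-1}\sum_{j\le N}\omega_j\lambda_j$ is proportional to $\gamma$. Choose $\gamma$ so that this mean equals $\lambda$. Since $\lambda_j\ge S_j/5$ and $\sum_j\omega_jS_j\ge S_N^2/2$, we have $\lambda\ge S_N/10\ge\gamma N^2/20$. Thus $\gamma\le1/(2L)$, and so $S_j\ge L\omega_j^2$.

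> **Algorithm 2: An averaged step from $y$**
>
> **Step 0.** Set $u^0=v^0=y$.
>
> **Step $j$** ($1\le j\le N$). Set
> $$z^j=\frac{S_{j-1}v^{j-1}+\omega_ju^{j-1}}{S_j},\quad u^j=P_\Omega\Big[y-\frac{\lambda_j}{S_j}\sum_{i\le j}\omega_i\nabla f(z^i)\Big],\quad v^j=\frac{S_{j-1}v^{j-1}+\omega_ju^j}{S_j}.$$
>
> **Output.** $x=v^N$.

**Theorem 6.1** *For every instance of (1), Algorithm 2 uses $\lceil7\sqrt\kappa\rceil$ oracle calls and returns a point $x\in\Omega$ that satisfies (4). If $\Omega=\mathbb R^n$, then $x=y-\lambda\bar g$, where $\bar g$ is a convex combination of the queried gradients.*

*Proof* We have $x=S_N^{-1}\sum_j\omega_ju^j$. This gives $x\in\Omega$ and, by the choice of $\gamma$, the last assertion.

To prove (4), translate so that $y=0$. Let $F=f+\frac\mu2\|\cdot\|^2$, and define

$$F_j(u)=f(z^j)+\nabla f(z^j)^T(u-z^j)+\frac\mu2\|u\|^2\le F(u),\qquad\Psi_j=\frac12\|\cdot\|^2+\sum_{i\le j}\omega_iF_i.$$

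For $j\ge1$, the point $u^j$ minimizes $\Psi_j$ over $\Omega$. We claim that

$$\Psi_j(u)\ge S_jF(v^j)+\frac{1+\mu S_j}2\|u-u^j\|^2,\quad\forall u\in\Omega.\tag{22}$$

This is clear for $j=0$. If it holds for $j-1$, then

$$\begin{aligned}\Psi_j(u^j)&\ge S_{j-1}F_j(v^{j-1})+\omega_jF_j(u^j)+\tfrac12\|u^j-u^{j-1}\|^2\\&\ge S_j\Big(F_j(v^j)+\frac L2\|v^j-z^j\|^2\Big)\ge S_jF(v^j).\end{aligned}$$

Here we used $v^j-z^j=\omega_j(u^j-u^{j-1})/S_j$ and $S_j\ge L\omega_j^2$. Strong convexity of $\Psi_j$ now gives (22).

Let $p$ minimize $F$ over $\Omega$. Taking $j=N$ and $u=p$ in (22), we get $F(x)-F(p)\le\mu\|p\|^2/8$. Hence $\|x-p\|\le\|p\|/2$, and so $\|x\|\ge\|p\|/2$. It follows that

$$f(x)=F(x)-\frac\mu2\|x\|^2\le F(p)\le F(v^j),\quad1\le j\le N.$$

Since $\Psi_j(u)\le S_jf(u)+\frac12(1+\mu S_j)\|u\|^2$, inequality (22) yields

$$2\lambda_j(f(u)-f(x))\ge\|u-u^j\|^2-\|u\|^2.$$

Average these inequalities with the weights $\omega_j/S_N$. By convexity, $2\lambda(f(u)-f(x))\ge\|u-x\|^2-\|u\|^2$, which is (4). □

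**Remark 6.1** Use Algorithm 2 in place of (2)–(3) in the accelerated algorithm of [5], and keep the same extrapolation. Then (6) remains valid. For $\kappa\ge1$ and $R^2\ge\lambda\varepsilon$, accuracy $\varepsilon$ is reached from distance $R$ with $O(R\sqrt{L/\varepsilon})$ calls. This is the optimal order for smooth convex minimization [12].

## 7 Conclusions

In the high-dimensional worst case, the criterion of He and Yuan costs $\frac12\sqrt{\lambda L}\ln(\lambda L)+O(\sqrt{\lambda L})$ gradient evaluations per step. Without constraints, so does every weaker test that guarantees descent along a single gradient with step length $\lambda$. The logarithm is absent for unconstrained quadratics and for averaged steps, but it persists over a complete run of the original algorithm.

Our bound for complete runs covers deterministic implementations with constant $\lambda$. We have not treated randomized implementations or varying proximal parameters there. It would also be interesting to know whether an average of a bounded number of gradients already removes the logarithm.
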